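# Counterfactual Sensitivity over Large Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen and Connault (2023) bound counterfactuals by letting the distribution of latent variables range over a divergence neighborhood of radius $\delta$. Under regularity conditions, they show that these bounds tend to the sharp nonparametric bounds as $\delta\to\infty$. We remove those conditions and determine the rate of convergence for semialgebraic models, a class that includes the usual discrete choice, entry, matching and dynamic choice models. For $\chi^2$, hybrid and $L^p$ divergences, normal or Gumbel reference distributions, and a compact parameter space, there are exactly three possibilities. The error vanishes at a finite radius, or it is a rational power of $\delta$ up to a logarithmic factor, or it has exact order $(\log\delta)^{-a}(\log\log\delta)^{-b}$. For Kullback–Leibler neighborhoods of a normal distribution, the error is either exponentially small or asymptotic to $c\delta^{-a}$. All of these cases occur. No constraint qualification is needed.

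## 1 Introduction

Counterfactuals in structural models usually depend on a parametric distribution $F_*$ for the latent variables. Christensen and Connault (2023), henceforth CC, relax this assumption by optimizing the counterfactual over all distributions within divergence $\delta$ of $F_*$ that fit the model. Their Theorem 2.1 says that the resulting bounds converge to the sharp nonparametric bounds as $\delta$ grows. It assumes integrability of the moment functions, boundedness of the counterfactual function, and a constraint qualification called S-regularity. They suggest approximating the sharp bounds with a large finite $\delta$, but note that the theorem does not say how large. Their only evidence on the rate is one example, in which convergence is exponential.

This paper determines the rate. We first show that convergence needs none of the three conditions, and that Kullback–Leibler (KL) bounds are described, in every model, by a finite-dimensional program (Theorem 2.1). Our main results, Theorems 3.1 and 3.2, then classify the rates in semialgebraic models, with matching upper and lower bounds. They apply to the bounds after optimization over structural parameters. They allow partial identification, redundant moments and nonexistence of Lagrange multipliers.

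The key idea is to replace the distribution by finitely many points. Any attainable vector of moments is an average of a few points of large half-space depth, and the depths of those points nearly determine the divergence needed to attain it. Up to logarithmic factors, depth on a box is a semialgebraic function of the parameters. The rate can therefore be read off from one semialgebraic function of three variables.

The answer is often much less favorable than the exponential example suggests. An arbitrarily small shift of the threshold in that example changes the KL error to order $1/\delta$. With the Gumbel reference and hybrid divergence of CC's applications, the error can have order $1/\log\log\delta$. For the specification of their matching application, we show that convergence is polynomial and is never complete at a finite radius.

**Related literature.** The closest result is CC's Theorem 2.1. Schennach (2014) and Li (2026) characterize the moment closure of identified sets in latent variable models. Costa and Gunsilius (2026) prove convergence of entropically regularized bounds in a transport framework. Our qualitative statement, Theorem 2.1(i), follows from the theorem of Csiszár and Matúš (2001) that the mean of a dominated distribution is also attained with a bounded density. We include a short proof because we need its quantitative form. We know of no earlier general rates for CC's bounds.

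Rates for vanishing regularization are known for finite linear programs (Cominetti and San Martín, 1994; Weed, 2018). They are also known for optimal transport (Carlier, Pegon and Tamanini, 2022; Eckstein and Nutz, 2022; Carlier, Malamut and Sylvestre, 2025; Cardoso-Perelló, González-Sanz and Nutz, 2026). Those problems are convex and have fixed constraints. Ours has an outer nonconvex optimization, along which the constraints may degenerate and mass may escape to infinity.

Half-space depth is due to Tukey (1975). Lemma A.1(i) is a form of the familiar inclusion of depth regions in the zonoid regions of Koshevoy and Mosler (1997). Depth has been compared pointwise with the Cramér transform for log-concave measures (Brazitikos, Giannopoulos and Pafis, 2022; Brazitikos and Chasapis, 2024; Pafis, 2026). By averaging depths we obtain a comparison for arbitrary measures. Lemmas A.3 and A.4 are elementary substitutes for the volume theorem of Comte, Lion and Rolin (2000) and the preparation theorem of van den Dries and Speissegger (2002).

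**Outline.** Section 2 sets up the problem and proves convergence. Section 3 presents the rates, and Section 4 applies them. Proofs are in the Appendix.

## 2 Nonparametric Bounds

Section 2.1 describes the model. Section 2.2 gives the results that hold without further assumptions.

### 2.1 Setup

Let $U$ be a latent variable with values in a space $\mathcal U$ carrying a $\sigma$-finite measure $\mu$, and let $\theta\in\Theta$. The model and the counterfactual are
$$
\mathbb E^F[g(U,\theta)]\in B,\qquad \kappa=\mathbb E^F[k(U,\theta)].
$$
Here $g$ and $k$ are measurable in $u$, and $B\subseteq\mathbb R^d$ is a closed polyhedron. This covers CC's moment equalities and inequalities, with reduced-form and auxiliary parameters fixed at their true values. Write $h=(k,g)$ and $m=d+1$, and partition $x\in\mathbb R^m$ as $(x_k,x_g)$.

A pair $(\theta,F)$ is *feasible* if $F\ll\mu$, $h(\cdot,\theta)$ is $F$-integrable, and $\mathbb E^F[g(U,\theta)]\in B$. The identified set $\mathcal K$ collects the values of $\kappa$ over feasible pairs.

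Fix a convex $\phi:[0,\infty)\to[0,\infty)$ with $\phi(1)=0$. Let $D_\phi(F\|F_*)=\mathbb E^{F_*}[\phi(dF/dF_*)]$ if $F\ll F_*$, and $+\infty$ otherwise. KL divergence has $\phi(x)=x\log x-x+1$. Let $\mathcal K_\delta$ collect the values of $\kappa$ over feasible pairs with $D_\phi(F\|F_*)\le\delta$. Define
$$
\overline\kappa=\sup\mathcal K,\qquad \overline\kappa_\delta=\sup\mathcal K_\delta,\qquad \mathrm{gap}(\delta)=\overline\kappa-\overline\kappa_\delta ,
$$
where the last quantity is used only when $\overline\kappa$ is finite. Results for lower bounds follow on replacing $k$ by $-k$.

### 2.2 Convergence without Regularity Conditions

The *depth* of $y\in\mathbb R^m$ at $\theta$ is
$$
q_\theta(y)=\inf_{\lambda\in\mathbb R^m}F_*\{u:\lambda'(h(u,\theta)-y)\ge0\}.
$$
A *mixture* is a point $x=\sum_{j=1}^{m+2}w_jy_j$ with nonnegative weights summing to one. Let $\mathcal D_\delta$ collect the values $x_k$ over all $\theta\in\Theta$ and all mixtures of points of positive depth such that
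$$
x_g\in B,\qquad \sum_j w_j\log\frac1{q_\theta(y_j)}<\delta .
$$

**Theorem 2.1.** *Suppose that $\mu$ and $F_*$ are mutually absolutely continuous. Then:*

*(i) $\bigcup_{\delta}\mathcal K_\delta=\mathcal K$. In particular, $\overline\kappa_\delta\to\overline\kappa$ as $\delta\to\infty$.*

*(ii) For KL divergence and every $\delta>0$,*
$$
\mathcal D_\delta\subseteq\mathcal K_\delta\subseteq\mathcal D_{\delta+\log(2+\delta)+\log(m+1)+2}.
$$

**Remark 2.1.** The term $\log(2+\delta)$ cannot be dropped. Take $F_*$ standard exponential, $k(u)=u$ and no constraints. Then $q(y)\le e^{-y}$, so $\sup\mathcal D_\delta\le\delta$. But $\overline\kappa_\delta$ solves $x-1-\log x=\delta$, so it equals $\delta+\log\delta+O(1)$.

## 3 Rates of Convergence

Section 3.1 treats divergences that grow like a power, and Section 3.2 treats KL divergence. Section 3.3 shows how slow rates can be avoided. We write $f\asymp g$ if $f/g$ is eventually bounded between positive constants, and $f\sim g$ if $f/g\to1$. The positive constants $c$ and $C$ may depend on the model and may change from line to line.

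A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

**Assumption S.** *$\mathcal U=\mathbb R^n$ and $\mu$ is Lebesgue measure. The set $\Theta\subseteq\mathbb R^{d_\theta}$ and the function $h$ are semialgebraic. The set $\mathcal K$ is nonempty and bounded above.*

Sums, products, maxima and indicators of inequalities preserve semialgebraicity. Choice probabilities, social surplus, Bellman equations, and location and scale normalizations are therefore covered whenever payoffs are semialgebraic in $\theta$.

### 3.1 Divergences of Power Type

Say that $\phi$ has *power type* $p$ if $\phi(x)\asymp x^p$ as $x\to\infty$, where $p>1$ is rational. The $\chi^2$ divergence and CC's hybrid divergence have $p=2$.

We first introduce two further conditions. For $L,R\ge1$ let $Q(L,R)=[-L,R]^n$.

**Assumption T.** *$F_*$ has a bounded density $f_*$, and for all large $t$,*
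$$
\inf_{Q(L_t,R_t)}f_*\ge e^{-Ct},\qquad F_*\big(Q(L_t,R_t)^c\big)\le e^{-ct}.
$$
*Here either $(L_t,R_t)=(t^\beta,t^\beta)$ for some $\beta>0$ (symmetric tails), or $(L_t,R_t)=(\log t,t)$ (Gumbel tails).*

Nondegenerate normal distributions have $\beta=1/2$, and i.i.d. logistic shocks have $\beta=1$. I.i.d. Gumbel shocks with unit scale and any location have Gumbel tails.

**Assumption C.** *$\Theta$ is compact and $|h(u,\theta)|\le C(1+|u|)^C$. If $\theta_i\to\theta$, then $h(\cdot,\theta_i)\to h(\cdot,\theta)$ in Lebesgue measure on bounded sets.*

This is similar to the compactness and continuity conditions that CC use for consistency. We need it only for lower bounds on the gap.

The rate is governed by the loss from restricting the support of $U$:
$$
G(L,R)=\overline\kappa-\sup\{\mathbb E^F[k(U,\theta)]:(\theta,F)\text{ feasible},\ F(Q(L,R))=1\}.
$$
This function involves neither $F_*$ nor $\phi$.

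**Theorem 3.1.** *Suppose that Assumptions S, T and C hold and $\phi$ has power type $p$. Then exactly one of the following occurs.*

*(i) Some feasible pair attains $\overline\kappa$. Then $\mathrm{gap}(\delta)=0$ for all large $\delta$.*

*(ii) No feasible pair attains $\overline\kappa$, but $G(R,R)=0$ for some $R$. Then there is a rational $\alpha>0$, depending only on the model and $p$, such that for all large $\delta$,*
$$
c\,\delta^{-\alpha}(\log\delta)^{-C}\le \mathrm{gap}(\delta)\le C\delta^{-\alpha}.
$$

*(iii) $G(R,R)>0$ for all $R$. Then*
$$
\mathrm{gap}(\delta)\asymp G(L_{\log\delta},R_{\log\delta})\asymp(\log\delta)^{-a}(\log\log\delta)^{-b},
$$
*where $a,b\ge0$ are not both zero and do not depend on $\phi$. With symmetric tails, $b=0$ and $a/\beta$ is rational. With Gumbel tails, $a$ and $b$ are rational.*

*Without Assumption C, part (i) and the upper bound in (iii) still hold, and the upper bound in (ii) holds for some $\alpha>0$.*

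In case (ii) the sharp bound requires concentrating mass, and the exponent is the same for normal and Gumbel references. In case (iii) it requires sending mass to infinity, and the neighborhood acts like a restriction on the support.

**Remark 3.1.** The lower bounds can fail without Assumption C. Take $\Theta=(0,1)^2$, the restriction $F(U>1/\theta_1)=\theta_2$, and $k=-\theta_1$. Then $G(L,R)=1/R$ for $R>1$. But $F_*$ is feasible at every $\theta_1$, so the gap is identically zero.

### 3.2 Kullback–Leibler Divergence

Now let $F_*$ be nondegenerate normal. After an affine change of variables we may take $F_*=N(0,I)$. Second moments take over the role of the support. Define
$$
H(t)=\overline\kappa-\sup\{\mathbb E^F[k(U,\theta)]:(\theta,F)\text{ feasible},\ \mathbb E^F|U|^2/2\le t\}.
$$

**Theorem 3.2.** *Suppose that Assumption S holds, $F_*=N(0,I)$, and neighborhoods are defined by KL divergence.*

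*(i) If $H(t)=0$ for some $t$, then $\delta^{-1}\log\mathrm{gap}(\delta)$ converges to a limit in $[-\infty,0)$.*

*(ii) Otherwise $\mathrm{gap}(\delta)\sim H(\delta)\sim c\,\delta^{-a}$ for some $c>0$ and some rational $a>0$.*

No compactness or continuity is assumed here. If the model normalizes the second moment of every coordinate of $U$, then case (i) applies.

### 3.3 Heavy-Tailed Reference Distributions

The slow cases come from the thin tails of $F_*$. They disappear if the reference has a Student-$t$ component.

**Proposition 3.1.** *Suppose that Assumption S holds and $F_*$ has a density $f_*(u)\ge c(1+|u|)^{-C}$. If $\phi$ has power type, then $\mathrm{gap}(\delta)=O(\delta^{-\alpha})$ for some $\alpha>0$. For KL divergence, $\mathrm{gap}(\delta)=O(e^{-\alpha\delta})$ for some $\alpha>0$.*

## 4 Applications

### 4.1 Choice Probabilities

**Example 4.1 (Threshold probabilities).** Let $n=1$ and $\Theta=[-1,1]$. Impose $\mathbb E^F[U-\theta]=0$ and take $k=1\{U\le\theta-\tau\}$, so that $\overline\kappa=1$. For $\tau=0$, CC's Example 2.4 gives $\mathrm{gap}(\delta)\sim2\pi e^{-2\delta-1}$ for KL neighborhoods of $N(0,1)$. For power-type divergences, case (i) of Theorem 3.1 holds when $\tau<0$, and case (ii) holds when $\tau=0$.

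Now let $\tau>0$. If $U\le R$ and $\varepsilon=F(U>\theta-\tau)$, then $\theta\le(1-\varepsilon)(\theta-\tau)+\varepsilon R$. Equality is approached by concentrating mass near $\theta-\tau$ and $R$, and the best choice is $\theta=-1$. This argument and Cantelli's inequality, which is sharp for two-point distributions, give
$$
G(L,R)=\frac{\tau}{R+1+\tau}\quad(L>1+\tau),\qquad H(t)=\frac{\tau^2}{2t+\tau^2}.
$$
For $k=1\{U\ge\theta+\tau\}$ the roles of $L$ and $R$ are exchanged. Theorems 3.1 and 3.2 yield the following rates for every $\tau>0$.

| Divergence | $F_*$ | Event in $k$ | $\mathrm{gap}(\delta)$ |
|---|---|---|---|
| KL | $N(0,1)$ | either | $\sim\tau^2/(2\delta)$ |
| power type | normal | either | $\asymp(\log\delta)^{-1/2}$ |
| power type | Gumbel | $U\le\theta-\tau$ | $\asymp(\log\delta)^{-1}$ |
| power type | Gumbel | $U\ge\theta+\tau$ | $\asymp(\log\log\delta)^{-1}$ |

The exponential rate in CC's example is thus a knife-edge case. $\square$

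**Example 4.2 (Binary logit).** An agent buys if $\theta x+U_1\ge U_0$, where $\theta\in[\theta_1,\theta_2]\subset(0,\infty)$ and $\mathbb E^F[U]=0$. The purchase probability at $x=1$ is $P\in(0,1)$. The counterfactual is the probability of no purchase at $x=0$, which we write as $1-\varepsilon$.

On $Q(L,R)$ we have
$$
0=\mathbb E^F[U_0-U_1]\ge(1-P)\theta_1-\varepsilon(L+R).
$$
For large $L$ and $R$ this is sharp. Put mass $\varepsilon$ near $(-L,R)$, and put the rest where $U_0-U_1$ is just above $0$ or $\theta_1$, with $U_0$ chosen to have mean zero. Hence $\overline\kappa=1$ and $G(L,R)=(1-P)\theta_1/(L+R)$. For i.i.d. Gumbel $F_*$ and any power-type divergence, $\mathrm{gap}(\delta)\asymp1/\log\delta$. $\square$

### 4.2 Marital College Premium

Consider the specification in CC's Section 5.1, without exchangeability. Let $U=(U_0,\dots,U_J)$ and $\theta=(t,t')$, with $t_0=t_0'=0$. Alternative $j$ must maximize $t_j+U_j$ with probability $P_j>0$, and must maximize $t_j'+U_j$ with probability $P_j'>0$. The shocks satisfy $\mathbb E^F[U_j]=0$ and $\mathbb E^F[U_j^2]=\sigma^2$. The premium corresponds to
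$$
k(U,\theta)=\max_j(t_j'+U_j)-\max_j(t_j+U_j).
$$
By Chebyshev's inequality, feasibility forces $|t_j|,|t'_j|\le2\sigma/\min_i\min\{P_i,P_i'\}^{1/2}$. We may therefore take $\Theta$ to be any compact box containing these values. Assumptions S and C then hold, with $\mathcal K$ nonempty because the logit model can fit any such $P$ and $P'$.

**Proposition 4.1.** *Suppose that $P\ne P'$ and $P_j+P_j'<1$ for all $j$. Then case (ii) of Theorem 3.1 holds. In particular, for hybrid divergence and i.i.d. Gumbel $F_*$, the gap is positive for every $\delta$ and equals $\delta^{-\alpha+o(1)}$ for a rational $\alpha>0$.*

The same conclusion holds for the lower bound, by exchanging the two types.

## 5 Conclusion

Divergence neighborhoods recover the sharp identified set in every model, but the speed depends on how the sharp bound is approached. We classified the rates for semialgebraic models. Convergence can be so slow that stability of the computed bounds over a range of $\delta$ says little about the sharp bounds. A heavy-tailed reference rules out the logarithmic rates. We have not determined the logarithmic factor in Theorem 3.1(ii), nor the rates for KL neighborhoods of a Gumbel distribution.

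## References

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Brazitikos, S. and G. Chasapis (2024). Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253.

Brazitikos, S., A. Giannopoulos, and M. Pafis (2022). Threshold for the expected measure of random polytopes. arXiv:2208.04177.

Cardoso-Perelló, C., A. González-Sanz, and M. Nutz (2026). Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.

Carlier, G., H. Malamut, and M. Sylvestre (2025). Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.

Carlier, G., P. Pegon, and L. Tamanini (2022). Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.

Christensen, T. and B. Connault (2023). Counterfactual sensitivity and robustness. *Econometrica* 91(1), 263–298. arXiv:1904.00989.

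Cominetti, R. and J. San Martín (1994). Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming* 67, 169–187.

Comte, G., J.-M. Lion, and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics* 44(4), 884–888.

Costa, B. and F. Gunsilius (2026). Partial identification with entropy regularized optimal transport. arXiv:2609.40156.

Csiszár, I. and F. Matúš (2001). Convex cores of measures on $\mathbb R^d$. *Studia Scientiarum Mathematicarum Hungarica* 38, 177–190.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and P. Speissegger (2002). O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11.

Eckstein, S. and M. Nutz (2022). Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391.

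Koshevoy, G. and K. Mosler (1997). Zonoid trimming for multivariate distributions. *Annals of Statistics* 25(5), 1998–2017.

Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

Pafis, M. (2026). Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society* 21, 291–300.

Rousseeuw, P. J. and I. Ruts (1999). The depth function of a population distribution. *Metrika* 49, 213–244.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. *Econometrica* 82(1), 345–385.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, Vol. 2, 523–531.

Weed, J. (2018). An explicit analysis of the entropic penalty in linear programming. *Proceedings of the 31st Conference on Learning Theory*.

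Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9(4), 1051–1094.

## Appendix A. Proofs of Main Results

### A.1 Proofs for Section 2

Let $\nu$ be a probability measure on $\mathcal U$ and let $X:\mathcal U\to\mathbb R^m$ be measurable. Put $q(y)=\inf_\lambda\nu(\lambda'(X-y)\ge0)$.

We use two standard results. The first is the centerpoint theorem: every Borel probability measure on $\mathbb R^m$ has a point of depth at least $1/(m+1)$ (Rado, 1946; Rousseeuw and Ruts, 1999). The second is the entropy inequality
$$
\mathbb E^F[Y]\le D_{KL}(F\|\nu)+\log\mathbb E^\nu[e^Y].\tag{1}
$$

**Lemma A.1.** *(i) Let $q(y)>\alpha>0$. Let $E$ be a measurable set on which $X$ is bounded, with $\nu(E^c)\le q(y)-\alpha$. Then $y=\mathbb E^F[X]$ for some $F$ concentrated on $E$ with $dF/d\nu\le1/\alpha$.*

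*(ii) Let $F\ll\nu$, and let $X$ be $F$-integrable with mean $x$. Let $\mathcal A$ be the smallest affine subspace with $F(X\in\mathcal A)=1$. Then $q>0$ on a neighborhood of $x$ in $\mathcal A$.*

A set $E$ as in (i) always exists: take $\{|X|\le t\}$ with $t$ large.

**Proof.** (i) The probability densities that vanish off $E$ and are bounded by $1/\alpha$ form a convex, weak-$*$ compact set. The corresponding means of $X$ therefore form a compact convex set $Z$. For any $\lambda$, the set $A=E\cap\{\lambda'(X-y)\ge0\}$ has $\nu(A)\ge\alpha$. The density $1_A/\nu(A)$ gives a point $z\in Z$ with $\lambda'z\ge\lambda'y$. Hence no hyperplane strictly separates $y$ from $Z$, and $y\in Z$.

(ii) Write $\mathcal A=x+\mathcal V$. For each unit vector $\lambda\in\mathcal V$, the variable $\lambda'(X-x)$ has mean zero under $F$ and is not almost surely zero. So $F(\lambda'(X-x)>0)>0$. By Fatou's lemma, $(\lambda,y)\mapsto F(\lambda'(X-y)>0)$ is lower semicontinuous. By compactness it is at least some $c\in(0,1]$ for all unit $\lambda\in\mathcal V$ and all $y\in\mathcal A$ near $x$.

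For such $y$, projecting an arbitrary $\lambda$ onto $\mathcal V$ leaves $\lambda'(X-y)$ unchanged $F$-almost surely. Hence $F(\lambda'(X-y)\ge0)\ge c$ for all $\lambda$, including those with zero projection. As $F\ll\nu$, the $\nu$-measures of these events are bounded away from zero. ∎

**Lemma A.2.** *Let $F$ and $x$ be as in Lemma A.1(ii), and let $\psi:\{q>0\}\to[0,\infty)$ be any function. There is an $F$-integrable $Y:\mathcal U\to\mathbb R$ such that:*

*(i) if $t>0$ and $\nu(Y\ge t)>0$, then some $y$ has $q(y)\ge\nu(Y\ge t)/(m+1)$ and $\psi(y)\ge t$;*

*(ii) for every $b>\mathbb E^F[Y]$, $x$ is a mixture of points of positive depth with $\sum_jw_j\psi(y_j)<b$.*

**Proof.** For $z\in\mathcal A$, let $\bar\psi(z)$ be the infimum of $\sum w_j\psi(y_j)$ over all ways of writing $z$ as a finite convex combination of points of $\mathcal A\cap\{q>0\}$. This function is convex and nonnegative. It is finite near $x$ by Lemma A.1(ii). So there is an affine function $\ell\le\bar\psi$ on $\mathcal A$ with $\ell(x)=\bar\psi(x)$.

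Set $Y=\ell(X)$ when $X\in\mathcal A$, and $Y=0$ otherwise. Then $\mathbb E^F[Y]=\bar\psi(x)$. Part (ii) follows from Carathéodory's theorem applied to the points $(y_j,\psi(y_j))\in\mathbb R^{m+1}$.

For (i), let $y$ be a centerpoint of the law of $X$ under $\nu(\cdot\mid Y\ge t)$. Then $q(y)\ge\nu(Y\ge t)/(m+1)$. This conditional law is carried by the closed convex set $\{z\in\mathcal A:\ell(z)\ge t\}$. By separation, $y$ lies in that set. Hence $\psi(y)\ge\ell(y)\ge t$. ∎

**Proof of Theorem 2.1.** We use the lemmas with $\nu=F_*$ and $X=h(\cdot,\theta)$.

(i) Let $(\theta,F)$ be feasible. By Lemma A.1, $\mathbb E^F[X]$ has positive depth and is the mean of $X$ under a distribution with bounded density. That distribution is feasible at $\theta$. Its divergence is finite because $\phi$ is bounded on bounded intervals. The reverse inclusion is immediate.

(ii) Take a mixture as in the definition of $\mathcal D_\delta$. Choose $\alpha_j<q_\theta(y_j)$ with $\sum w_j\log(1/\alpha_j)\le\delta$. Lemma A.1(i) gives $F_j$ with mean $y_j$ and $D_{KL}(F_j\|F_*)\le\log(1/\alpha_j)$. By convexity, $\sum w_jF_j$ has divergence at most $\delta$. This proves the first inclusion.

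For the second, let $(\theta,F)$ be feasible with $D_{KL}(F\|F_*)\le\delta$. Apply Lemma A.2 with $\psi=\log(1/q_\theta)$. Part (i) gives $F_*(Y\ge t)\le(m+1)e^{-t}$ for $t>0$. Thus $Y_0=Y-\log(m+1)$ satisfies $\mathbb E^{F_*}[e^{sY_0}]\le1/(1-s)$ for $s\in(0,1)$. Inequality (1) with $s=(1+\delta)/(2+\delta)$ yields
$$
\mathbb E^F[Y_0]\le\Big(1+\frac1{1+\delta}\Big)\big(\delta+\log(2+\delta)\big)<\delta+\log(2+\delta)+2 .
$$
Lemma A.2(ii) completes the proof. ∎

### A.2 Preliminary Results for Section 3

We use the following facts from Bochnak, Coste and Roy (1998, Chapter 2) and van den Dries (1998).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers closures, infima and pointwise limits in a real parameter.
- In a semialgebraic family of subsets of $[0,1]$, each member is a union of boundedly many points and intervals. By cell decomposition, its length is semialgebraic in the parameter.
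- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A nonnegative semialgebraic function of one variable $t$ is either eventually zero or $\sim ct^{a}$ as $t\to\infty$, with $c>0$ and $a$ rational.

For semialgebraic $A\subseteq[0,1]^n$, write $|A|$ for its volume and $A_s$ for its section at $u_1=s$. Define $v_1(A)=|A|$ and
$$
v_n(A)=\sup_{z>0}\ z\,\big|\{s:v_{n-1}(A_s)\ge z\}\big| .
$$
Let $\omega(v)=v(1+\log(1/v))$ on $[0,1]$, with $\omega(0)=0$. Let $\Omega_n$ be its $(n-1)$-fold iterate.

**Lemma A.3.** *For a semialgebraic family of sets $A$, $v_n(A)$ is semialgebraic in the parameter. Moreover,*
$$
v_n(A)\le|A|\le\Omega_n(v_n(A)),\qquad \Omega_n(v)\le v(1+\log(1/v))^{n-1}.
$$

**Proof.** We use induction on $n$. Semialgebraicity follows from the first two facts above. Let $f(s)=v_{n-1}(A_s)\in[0,1]$. Markov's inequality gives $v_n(A)\le\int f\le|A|$. Also
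$$
\int f\le\int_0^1\min\{1,v_n(A)/z\}\,dz=\omega(v_n(A)).
$$
The function $\omega$, and so each of its iterates, is continuous, increasing and concave. Jensen's inequality gives $|A|\le\int\Omega_{n-1}(f)\le\Omega_n(v_n(A))$. The last bound holds because $\omega(v)\ge v$, so each iteration multiplies by at most $1+\log(1/v)$. ∎

**Lemma A.4.** *Let $f(s,t)\ge0$ be semialgebraic. Suppose that for every large $s$ it is defined for all large $t$. Then there is $N$ such that, on $\{s\ge N,\ t\ge s^N\}$, either $f\equiv0$ or $c\le s^bt^af(s,t)\le C$ for some rationals $a,b$.*

**Proof.** Let $\Pi(s,t,z)\not\equiv0$ be a polynomial vanishing on the graph of $f$. For large $s$, $\Pi(s,\cdot,\cdot)\not\equiv0$. For such $s$, either $f(s,\cdot)$ is eventually zero or $f(s,t)\sim c(s)t^{-a}$. In the second case, two monomials of $\Pi(s,t,f(s,t))$ must have the same order in $t$. So $a$ lies in a finite set determined by the degree of $\Pi$.

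Each of these finitely many alternatives holds on a semialgebraic set of $s$. Hence one of them holds for all large $s$. The coefficient $c(s)$ is semialgebraic, so $c(s)\asymp s^{-b}$. Consider the threshold in $t$ beyond which $f=0$, or beyond which $t^af/c(s)\in[1/2,2]$. It is semialgebraic in $s$, so it is eventually less than $s^N$. ∎

We now construct a semialgebraic substitute for the neighborhood. Suppose that Assumption S holds. Fix a rational $p>1$ and put $r=1-1/p$.

For $Q=Q(L,R)$, let $\nu_Q$ be the uniform distribution on $Q$, and let $q$ be the depth of $h(\cdot,\theta)$ under $\nu_Q$. Define $\tilde q$ in the same way, but measure subsets of $Q$ by rescaling $Q$ to $[0,1]^n$ and applying $v_n$. By Lemma A.3, $\tilde q$ is semialgebraic in $(y,\theta,L,R)$, and
$$
\tilde q\le q\le\Omega_n(\tilde q).\tag{2}
$$

Let $\mathcal Z$ be the set of $(L,R,M,\theta,x)$ with $L,R,M\ge1$ and $\theta\in\Theta$ for which $x$ is a mixture satisfying
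$$
\tilde q(y_j)>0\ \text{ for all } j,\qquad \sum_jw_j\,\tilde q(y_j)^{-r}\le M .
$$
When Assumption C is imposed, let $\mathcal Z^*$ be the closure of $\mathcal Z$. Otherwise let $\mathcal Z^*=\mathcal Z$. Both sets are semialgebraic.

**Lemma A.5.** *(i) If $(L,R,M,\theta,x)\in\mathcal Z^*$, then $x=\mathbb E^F[h(U,\theta)]$ for some $F$ concentrated on $Q(L,R)$ whose Lebesgue density has $L^p$ norm at most $2M$.*

*Conversely, let $F\ll\mu$, and let $h(\cdot,\theta)$ be $F$-integrable with mean $x$.*

*(ii) We have $(R,R,M,\theta,x)\in\mathcal Z$ for some $R$ and $M$. If $F$ is concentrated on $Q=Q(L,R)$, then $(L,R,M,\theta,x)\in\mathcal Z$ for some $M$.*

*(iii) If moreover $f=dF/d\nu_Q$ satisfies $\|f\|_{L^p(\nu_Q)}\le A$ and $f\le T$, where $T\ge e$, then one can take $M=CA(\log T)^n$. Here $C$ depends only on $m$, $n$ and $p$.*

**Proof.** (i) First take a point of $\mathcal Z$. By (2) and Lemma A.1(i), each $y_j$ is attained by a $\nu_Q$-density $f_j\le2/\tilde q(y_j)$. Then $\|f_j\|_{L^p(\nu_Q)}\le(2/\tilde q(y_j))^r$. So $\sum w_jf_j$ has norm at most $2M$. Passing to the Lebesgue density multiplies the norm by $|Q|^{-r}\le1$.

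Now impose Assumption C, and take a convergent sequence in $\mathcal Z$. The corresponding densities are supported in a common box and are bounded in $L^p$, so a subsequence converges weakly. The limit is a probability density concentrated on the limiting box, and it obeys the limiting norm bound. By bounded convergence, $h(\cdot,\theta_i)\to h(\cdot,\theta)$ in $L^{1/r}$ on the common box. Hence the limit density has the limiting mean.

(ii) If $F$ is concentrated on $Q$, then $q(x)>0$ by Lemma A.1(ii). So $\tilde q(x)>0$ by (2), and we take $y_j=x$ for all $j$. For general $F$, apply Lemma A.1 with $\nu=N(0,I)$ and a bounded set $E$. This gives a distribution with bounded support and the same mean, which reduces the claim to the first case.

(iii) Apply Lemma A.2 with $\nu=\nu_Q$ and $\psi=\tilde q^{-r}$. If $\psi(y)\ge t\ge1$, then $q(y)\le\Omega_n(t^{-1/r})$ by (2). Therefore
$$
\nu_Q(Y\ge t)\le Ct^{-1/r}(1+\log t)^{n-1}.
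$$
Hölder's inequality and the bound on $f$ give
$$
F(Y\ge t)\le\min\{A\,\nu_Q(Y\ge t)^r,\ T\,\nu_Q(Y\ge t)\}.
$$
Use the first bound for $t\le t_0=T^{2(p-1)}$ and the second for $t>t_0$. As $1/r=1+1/(p-1)$ and $A\ge1$,
$$
\mathbb E^F[Y]\le1+CA\int_1^{t_0}\frac{(1+\log t)^{n-1}}t\,dt+CT\,t_0^{-1/(2(p-1))}\le CA(\log T)^n .
$$
Now apply Lemma A.2(ii). ∎

Define
$$
W(L,R,M)=\inf\{\overline\kappa-x_k:(L',R',M',\theta,x)\in\mathcal Z^*,\ L'\le L,\ R'\le R,\ M'\le M,\ x_g\in B\},
$$
with $\inf\emptyset=+\infty$. This function is semialgebraic and nonincreasing in each argument. Lemma A.5(i) and (ii) give
$$
W(L,R,M)\downarrow G(L,R)\ \text{ as } M\to\infty,\qquad G(R,R)\downarrow0\ \text{ as } R\to\infty.\tag{3}
$$
In particular, $G$ is semialgebraic.

Suppose that $\phi$ has power type $p$ and $f_*>0$. Then $\phi(x)\le C(1+x^p)$. For a Lebesgue density $f$ we have $\int f^pf_*^{1-p}\ge1$ by Jensen's inequality, so its divergence is at most $C\int f^pf_*^{1-p}$. Lemma A.5(i) now gives
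$$
\mathrm{gap}(\delta)\le W(L,R,M)\qquad\text{whenever}\qquad CM^p\Big(\inf_{Q(L,R)}f_*\Big)^{1-p}\le\delta.\tag{4}
$$
The next lemma is the converse.

**Lemma A.6.** *Suppose that Assumptions S, T and C hold and $\phi$ has power type $p$. For every $K\ge1$ there is $C$ such that, for all large $\delta$ and with $t=C\log\delta$,*
$$
\mathrm{gap}(\delta)\ge W\big(L_t,R_t,\delta^{1/p}(\log\delta)^C\big)-2\delta^{-K}.
$$

**Proof.** *Step 1: An error bound.* Let $\mathcal Z_S$ be the part of $\mathcal Z^*$ with $L,R,M\le S$. It is compact by Assumption C and Lemma A.5(i). Let $\mathcal Z_S^0$ be its subset with $x_g\in B$.

Let $\eta(S)$ be the supremum of those $\eta\in(0,1]$ for which every point of $\mathcal Z_S$ with $\mathrm{dist}(x_g,B)\le\eta$ lies within $1/S$ of $\mathcal Z^0_S$. Compactness gives $\eta(S)>0$. As $\eta(\cdot)$ is semialgebraic, there is $N_0\ge1$ with $\eta(S)>S^{-N_0}$ for all large $S$.

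*Step 2: Truncation.* Let $(\theta,F)$ be feasible with $D_\phi(F\|F_*)\le\delta$, and put $\rho=dF/dF_*$. All bounds below are uniform over such pairs. Since $\phi(x)\ge cx^p-C$, we have $\|\rho\|_{L^p(F_*)}\le C\delta^{1/p}$.

Fix a large $N$. By Assumption T, we can take $s$ to be a constant multiple of $\log\delta$ such that $Q=Q(L_s,R_s)$ has $F_*(Q^c)\le\delta^{-N}$. Let $E=Q\cap\{\rho\le\delta^N\}$. By Markov's inequality, $F_*(E^c)\le2\delta^{-N}$.

Assumptions T and C bound every $F_*$-moment of $|h|$ uniformly in $\theta$. The Hölder and Cauchy–Schwarz inequalities therefore give $|\mathbb E^F[h]|\le C\delta$ and
$$
\int_{E^c}(1+|h|)\,dF\le C\delta\,F_*(E^c)^{r/2}\le C\delta^{1-Nr/2}.
$$
Let $x$ be the mean of $h(\cdot,\theta)$ under $F(\cdot\mid E)$. With $N$ chosen large enough in terms of $K$, $N_0$ and $p$, we obtain for large $\delta$
$$
F(E)\ge\tfrac12,\qquad |x-\mathbb E^F[h]|\le C\delta^{2-Nr/2}\le\delta^{-KN_0}.\tag{5}
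$$

*Step 3: Restoring feasibility.* The $\nu_Q$-density of $F(\cdot\mid E)$ is $f=|Q|\rho f_*1_E/F(E)$. Since $f_*$ is bounded and $|Q|\le(\log\delta)^C$, we have
$$
f\le\delta^{N+1},\qquad \|f\|_{L^p(\nu_Q)}\le C|Q|^r\delta^{1/p}.
$$
By Lemma A.5(iii), $(L_s,R_s,M,\theta,x)\in\mathcal Z$ with $M=\delta^{1/p}(\log\delta)^C$.

For large $\delta$ this point lies in $\mathcal Z_S$ with $S=\delta^K$. By (5) and Step 1, it is within $\delta^{-K}$ of a point of $\mathcal Z_S^0$. Hence
$$
\overline\kappa-\mathbb E^F[k]\ge W(L_s+1,R_s+1,M+1)-2\delta^{-K}.
$$
Take the infimum over $(\theta,F)$, and enlarge $C$ to absorb the added ones. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** If $\overline\kappa$ is attained, then by Lemma A.5 it is attained with bounded support. So the three cases are exclusive and exhaustive. Case (i) follows from Theorem 2.1(i).

*Case (ii).* By (3), $W(R,R,M)\to0$ as $M\to\infty$ for every large $R$. Under Assumption C, $W$ is strictly positive. Indeed, the infimum defining it runs over a compact set, each point of which is realized by a feasible pair, and no feasible pair attains $\overline\kappa$. Lemma A.4 gives rationals $a_0>0$ and $b_0$ such that
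$$
c\le R^{b_0}M^{a_0}W(R,R,M)\le C\qquad(R\ge N,\ M\ge R^N).
$$
Set $\alpha=a_0/p$. This depends only on the model and $p$, because $W$ does.

For the upper bound, apply (4) with $L=R=N$ and $M=c\delta^{1/p}$. For the lower bound, apply Lemma A.6 with $K>\alpha+1$. There $L_t\le R_t\le(\log\delta)^C$ and $R_t\to\infty$, so for large $\delta$ the display above applies at $R=R_t$. This gives
$$
\mathrm{gap}(\delta)\ge c\,\delta^{-\alpha}(\log\delta)^{-C}.
$$
Without Assumption C, Lemma A.4 gives either the same estimate for $W$ or $W=0$ on that region. In both cases (4) gives a polynomial upper bound.

*Case (iii).* Now $G$ is positive everywhere, and it is finite for large $L$ and $R$. Put $\Gamma(t)=G(L_t,R_t)$.

With symmetric tails, (3) gives $G(R,R)\asymp R^{-a_1}$ for a rational $a_1>0$. So $\Gamma(t)\asymp t^{-a_1\beta}$.

With Gumbel tails, Lemma A.4 gives $G(L,R)\asymp L^{-b}R^{-a}$ on $\{L\ge N,\ R\ge L^N\}$. Monotonicity of $G$ forces $a,b\ge0$, and (3) rules out $a=b=0$. The region contains $(\log t,t)$ for large $t$, so $\Gamma(t)\asymp t^{-a}(\log t)^{-b}$.

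In both cases $\Gamma(ct)\asymp\Gamma(t)$ for every fixed $c>0$. By (3), the semialgebraic function
$$
M(L,R)=1+\inf\{M\ge1:W(L,R,M)\le2G(L,R)\}
$$
is finite for large $L$ and $R$. We have $M(L_t,R_t)\le t^C$ for large $t$. This follows from one-variable growth for symmetric tails, and from Lemma A.4 for Gumbel tails.

By Assumption T, the condition in (4) then holds at $(L_t,R_t,M(L_t,R_t))$ when $t=c\log\delta$ with $c$ small and $\delta$ large. So $\mathrm{gap}(\delta)\le2\Gamma(c\log\delta)$. This step does not use Assumption C. Finally, Lemma A.6 and $W\ge G$ give $\mathrm{gap}(\delta)\ge\Gamma(C\log\delta)-2/\delta$. ∎

**Proof of Theorem 3.2.** *Step 1: Reduction.* Construct $\mathcal Z$ with $p=2$ for the augmented function $(h,|u|^2/2)$. Let $W^+(S,t)$ be the infimum of $\overline\kappa-x_k$ over its points with $L,R,M\le S$, $x_g\in B$, and added coordinate at most $t$.

By Lemma A.5, $W^+(S,t)\downarrow H(t)$ as $S\to\infty$. So $H$ is semialgebraic. By (3), $H(t)\to0$ as $t\to\infty$.

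For a density $f$ supplied by Lemma A.5(i), Jensen's inequality gives
$$
D_{KL}(F\|F_*)=\int f\log f+\tfrac12\mathbb E^F|U|^2+C\le\log\int f^2+t+C .
$$
Consequently,
$$
\mathrm{gap}(t+2\log S+C)\le W^+(S,t).\tag{6}
$$

*Step 2: Proof of (ii).* Here $H(t)\sim ct^{-a}$ for a rational $a>0$. The threshold in $S$ beyond which $W^+(S,t)\le(1+1/t)H(t)$ is semialgebraic in $t$, so it is at most $t^C$. Thus (6) gives
$$
\mathrm{gap}(\delta)\le(1+o(1))H(\delta-C\log\delta).
$$
Conversely, apply (1) with $Y=(1-1/\delta)|U|^2/2$. It shows that $D_{KL}(F\|F_*)\le\delta$ implies $\mathbb E^F|U|^2/2\le\delta+C\log\delta$ for large $\delta$. So $\mathrm{gap}(\delta)\ge H(\delta+C\log\delta)$. Both bounds are asymptotic to $H(\delta)$.

*Step 3: The exponential bound in (i).* If $H(t_0)=0$, then the semialgebraic function $W^+(\cdot,t_0)$ tends to zero. It is therefore $O(S^{-c})$. By (6), $\mathrm{gap}(\delta)=O(e^{-c\delta/2})$.

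*Step 4: Existence of the limit.* Let $\Delta(\varepsilon)=\inf\{\delta:\mathrm{gap}(\delta)<\varepsilon\}$. By Step 3, $\Delta(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.

Let $\Delta_q(\varepsilon)$ be the infimum of $\sum w_j\log(1/q_\theta(y_j))$ over $\theta$ and mixtures with $x_g\in B$ and $x_k>\overline\kappa-\varepsilon$. Theorem 2.1(ii) gives
$$
\Delta\le\Delta_q\le\Delta+\log(2+\Delta)+C .
$$

For semialgebraic $A\subseteq\mathbb R^n$, write $A^z=(A-z)\cap[0,1]^n$ and put
$$
\pi(A)=\sup_{z\in\mathbb R^n}e^{-|z|^2/2}\,v_n(A^z).
$$
Fix $\eta\in(0,1)$. On $z+[0,1]^n$, the normal density lies between $c_\eta e^{-(1+\eta)|z|^2/2}$ and $C_\eta e^{-(1-\eta/2)|z|^2/2}$. Lemma A.3 gives $v_n(A^z)\le|A^z|\le C_\eta v_n(A^z)^{1-\eta}$. Using one cube for the lower bound, and summing over $z\in\mathbb Z^n$ for the upper bound, we obtain
$$
c_\eta\,\pi(A)^{1+\eta}\le F_*(A)\le C_\eta\,\pi(A)^{1-\eta}\sum_{z\in\mathbb Z^n}e^{-\eta|z|^2/4}.
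$$
Define $\Delta_\pi$ as $\Delta_q$, but with $\pi$ replacing $F_*$ in the definition of depth. Then
$$
(1-\eta)\Delta_\pi-C_\eta\le\Delta_q\le(1+\eta)\Delta_\pi+C_\eta .
$$

The function $\Delta_\pi(\varepsilon)/\log(1/\varepsilon)$ is first-order definable in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996), so every definable function of one variable has one-sided limits in $[-\infty,\infty]$ (van den Dries, 1998, Chapter 3). As $\eta$ is arbitrary, $\Delta(\varepsilon)/\log(1/\varepsilon)$ converges to some $\ell\in[0,\infty)$.

Finally, $\mathrm{gap}(\delta)<\varepsilon$ if $\delta>\Delta(\varepsilon)$, and $\mathrm{gap}(\delta)\ge\varepsilon$ if $\delta<\Delta(\varepsilon)$. Taking $\varepsilon=e^{-\alpha\delta}$ with $\alpha$ on either side of $1/\ell$ shows that $\delta^{-1}\log\mathrm{gap}(\delta)\to-1/\ell$, where $1/0=\infty$. ∎

**Proof of Proposition 3.1.** Take $p=2$ in the KL case. By (3), the semialgebraic function $W(S,S,S)$ tends to zero, so it is $O(S^{-c})$. The densities from Lemma A.5(i) satisfy $\int f^pf_*^{1-p}\le CS^C$. Their power-type divergence is therefore $O(S^C)$. By Jensen's inequality, their KL divergence is $O(\log S)$. Take $S$ to be a small power of $\delta$ in the first case, and a small power of $e^\delta$ in the second. ∎

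### A.4 Proofs for Section 4

**Proof of Proposition 4.1.** The *cell* $(j,j')$ is the open polyhedron of values $u$ at which $j$ is the unique choice under $t$ and $j'$ is the unique choice under $t'$. On this cell, $k$ is affine with linear part $u_{j'}-u_j$.

*Step 1: The bound is not attained.* Suppose that $(\theta,F)$ attains $\overline\kappa$. Let $b$ be a bounded function with $\mathbb E^F[b]=0$ and $\mathbb E^F[bg]=0$. Then $(1\pm\eta b)\,dF$ is feasible for small $\eta$, so $\mathbb E^F[bk]=0$. By linear algebra, $k=\zeta+\lambda'g$ holds $F$-almost surely for some $\zeta$ and $\lambda$.

On each cell of positive probability, this is an equality of polynomials on a set of positive Lebesgue measure. It therefore holds coefficient by coefficient. The linear part of $\lambda'g$ does not depend on the cell. So $u_{j'}-u_j$ is the same linear function on all such cells. At least two values of $j$ occur, so this function must be zero. Then the two choices agree almost surely and $P=P'$, a contradiction.

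*Step 2: Bounded supports suffice.* Take feasible pairs $(\theta_i,F_i)$ with values tending to $\overline\kappa$. Pass to a subsequence along which all cell probabilities converge. In each cell of positive probability, move all the mass to one point, chosen as follows.

If the limiting probability of the cell is positive, use its conditional mean. This lies in the cell, and the variance restriction keeps it bounded.

If the limiting probability is zero, use a point of the cell in a fixed ball. Such a point exists. The closed cell has the form $\{u:Au\le a(\theta)\}$, with $A$ fixed and $a(\theta)$ bounded. A minimal face solves a linear subsystem, so it contains a point of bounded norm, and the open cell is dense in the closed one.

The new distribution has the same choice probabilities. By Cauchy–Schwarz, its means and its value of $\kappa$ change by $o(1)$. By Jensen's inequality, its variances are at most $\sigma^2+o(1)$. These properties persist when each atom is spread uniformly over a sufficiently small ball in its cell.

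Choices and $k$ depend only on $V=t+U$ and $s=t'-t$. Multiply $(V,s)$ by a factor $1-o(1)$ so that all variances are at most $\sigma^2$. Let $E_j$ be the event that neither type chooses $j$. Its probability lies in $[1-P_j-P_j',\,1-P_j]\subset(0,1)$.

Replace each $V_j$ by $V_j-c_j1_{E_j}$, with $c_j\ge0$ chosen so that its variance equals $\sigma^2$. Such a $c_j$ exists by continuity, and it is bounded uniformly in $i$. This step only lowers alternatives that are not chosen, so it changes neither the choices nor $k$. It is a piecewise translation, so it preserves absolute continuity.

Finally, set $U=V-\mathbb E[V]$, $t_j=\mathbb E[V_j-V_0]$ and $t'=t+s$. All the moment restrictions hold, and hence $(t,t')\in\Theta$. We obtain feasible pairs with supports in a common box and values tending to $\overline\kappa$. Thus $G(R,R)=0$ for some $R$, and Theorem 3.1(ii) applies. Its lower bound and monotonicity show that the gap is positive at every $\delta$. ∎
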